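# One truncation length suffices: interval varextropy and the exponential distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lifetime with a positive differentiable density is known to be exponential if its interval varextropy is the same on all intervals. We ask whether the intervals $(t,t+L)$ of one fixed length are enough. The answer is yes for nonincreasing densities, for analytic densities, and for continuous densities that do not repeat themselves exactly at lag $L$ on any interval. A continuous counterexample shows that some such condition is needed. For nonincreasing densities, we obtain stability bounds with optimal exponents. As applications, for eventually nonincreasing densities, the varextropy on windows of one length has a positive finite limit exactly when the hazard rate does, and it then determines the tail of the density up to a constant factor.

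## 1. Introduction and Preliminaries

Let $X$ be a lifetime with density $f$, distribution function $F$, survival function $\bar F$ and hazard rate $r=f/\bar F$. Shannon (1948) measured the uncertainty of $X$ by the mean of $-\log f(X)$. Lad et al. (2015) studied a dual measure, the extropy, and Vaselabadi et al. (2021) introduced the corresponding variance, the varextropy:
$$J(X)=E\big(-\tfrac12f(X)\big),\qquad V(X)=\operatorname{Var}\big(-\tfrac12f(X)\big).\tag{1.1}$$

Variances of this kind have been used to characterize distributions. Di Crescenzo and Paolillo (2021) studied lifetimes with constant residual varentropy. Chaudhary and Gupta (2025) characterized the uniform distribution by varextropy, and Goodarzi and Zamini (2025) characterized the reciprocal distribution by weighted varextropy.

For $X_{t_1,t_2}=(X\mid t_1<X<t_2)$, Buono et al. (2023) defined the interval extropy
$$IJ(t_1,t_2)=-\frac{1}{2(F(t_2)-F(t_1))^2}\int_{t_1}^{t_2}f^2(x)\,dx.\tag{1.2}$$
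Let $h_i(t_1,t_2)=f(t_i)/(F(t_2)-F(t_1))$ be the generalized failure rates of Navarro and Ruiz (1996). Buono et al. proved that a positive differentiable density on $(0,\infty)$ is exponential if and only if $IJ=-(h_1+h_2)/4$ on all intervals.

Zamini et al. (2024) introduced the interval varextropy
$$IV(t_1,t_2)=\frac{1}{4(F(t_2)-F(t_1))^3}\int_{t_1}^{t_2}f^3(x)\,dx-IJ(t_1,t_2)^2.\tag{1.3}$$
Their Theorem 3, the result closest to ours, states that a positive differentiable density on $(0,\infty)$ is exponential if $IV$ is constant in both variables. The proof solves $\partial IV/\partial t_1=0$ and $\partial IV/\partial t_2=0$ together and applies the result of Buono et al.

When all units are observed during the same calendar period, however, all truncation intervals have the same length. This leads to the following question.

> *If $IV(t,t+L)$ does not depend on $t$, for a single $L>0$, must $X$ be exponential?*

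Only the sum of the two partial derivatives is now available, and its vanishing is a nonlinear delay equation. The lack-of-memory property suggests a negative answer. Two incommensurable lags characterize the exponential distribution (Marsaglia and Tubilla, 1975), but one lag leaves a periodic factor free (Chukova and Dimitrov, 1992). We show that interval varextropy behaves differently. To our knowledge, the question has not been considered before.

In Section 2, we answer it and construct the counterexample. In Section 3, we bound the distance from exponentiality when $IV(t,t+L)$ is nearly constant. Section 4 gives two applications to tail behavior.

## 2. Interval Varextropy on Windows of Fixed Length

Throughout, densities are strictly positive on $(0,\infty)$ and bounded on its compact subsets. Fix $L>0$, and define the following functions of $t>0$:
$$\begin{aligned}
p&=F(t+L)-F(t), & a&=f(t)/p, & b&=f(t+L)/p,\\
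m&=-2IJ(t,t+L), & v&=IV(t,t+L), & \rho&=a+b-m.
\end{aligned}\tag{2.1}$$

**Remark 1.** The variable $f(X_{t,t+L})/p$ has mean $m$ and variance $4v$, and $\bar F(X_{t,t+L})$ is uniform on an interval of length $p$. The Cauchy–Schwarz inequality gives $m\ge1/L$. Multiplying $f$ by a constant does not change $a,b,m,v$, and rescaling time does not change $vL^2$.

**Example 2.1.** If $X\sim Exp(\lambda)$, then $f=\lambda\bar F$. Hence $f(X_{t,t+L})/p$ is uniform on an interval of length $\lambda$, and $IV(t,t+L)=\lambda^2/48$. (The formula in Example 2.1 of Zamini et al. (2024) has an extra factor, which should be omitted.)

**Example 2.2.** For small $\theta\ne0$, the density $f(x)\propto e^{-x}(1+\theta\sin(2\pi x/L))$ is analytic and decreasing, and $\bar F(t+L)=\bar F(t)\bar F(L)$ for all $t$. So lack of memory at one lag does not imply exponentiality, even for such densities.

**Example 2.3.** Let $f(x)=ce^{-\lambda x}$ for $x<L$ and $f(x)=ce^{-\lambda(x-L)}$ for $x\ge L$. On each window, the truncated density is a rearrangement of a truncated exponential density. Thus $IV(t,t+L)=\lambda^2/48$ for all $t$, although $X$ is not exponential.

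### 2.1. Some Characterization Results

As is usual for delay equations (Hale and Verduyn Lunel, 1993), we look for a Lyapunov functional. Given $\lambda=2\kappa>0$, put $w=f-\lambda\bar F$ and
$$\bar w(t)=\frac1p\int_t^{t+L}wf\,dx,\qquad W(t)=\int_t^{t+L}\big(w(x)-\bar w(t)\big)^2f(x)\,dx.$$
Since $W=p\operatorname{Var}\,w(X_{t,t+L})$, Remark 1 gives
$$0\le W\le p^3(8v+\lambda^2/6).\tag{2.2}$$
We also write $\Delta=\rho^2-ab-\kappa^2$.

The formulas for $m'$ and $v'$ in the next lemma are sums of the partial derivatives used by Buono et al. (2023) and Zamini et al. (2024). The new ingredient is (2.5).

**Lemma 1.** *The functions $p,m,v,W$ are locally Lipschitz, and almost everywhere*
$$p'=(b-a)p,\qquad m'=(b-a)(a+b-2m),\tag{2.3}$$
$$4v'=(b-a)(\rho^2-ab-12v),\tag{2.4}$$
$$W'/p^3=(b-a)\Delta+\lambda\big[a(\rho-\kappa)+b(\rho+\kappa)-2ab\big].\tag{2.5}$$

**Proof.** The function $\int_t^{t+L}f^k$ is locally Lipschitz, with derivative $p^k(b^k-a^k)$. This gives (2.3) and
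$$4v'=b^3-a^3-3(4v+m^2)(b-a)-2mm',$$
which factors as (2.4).

Next, $\bar w=mp-\kappa(\bar F(t)+\bar F(t+L))$, so
$$w(t)-\bar w=p(\rho-\kappa-b),\qquad w(t+L)-\bar w=p(\rho+\kappa-a).$$
Differentiating $W=\int w^2f-(\int wf)^2/p$, we obtain
$$\begin{aligned}W'/p^3&=b(\rho+\kappa-a)^2-a(\rho-\kappa-b)^2\\&=(b-a)(\rho^2+\kappa^2-ab)+2\kappa\rho(a+b)-4\kappa ab.\end{aligned}$$
Since $\rho^2+\kappa^2-ab=\Delta+2\kappa^2$, this is (2.5). ∎

We say that $f$ *repeats* on a nonempty open interval $I$ if $f(t+L)=f(t)$ for every $t\in I$.

**Theorem 1.** *Let $IV(t,t+L)=v_0$ for all $t>0$ and one $L>0$. Suppose that either*

*(i) $f$ is nonincreasing, or*

*(ii) $f$ is continuous and, for some $T\ge0$, it repeats on no subinterval of $(T,\infty)$.*

*Then $v_0>0$ and $X\sim Exp(\sqrt{48v_0})$.*

**Proof.** If $v_0=0$, then $f$ is a.e. constant on each window, and hence on $(0,\infty)$. This is impossible for a density. So we may take $\kappa=\sqrt{12v_0}>0$, and (2.4) becomes $(b-a)\Delta=0$ a.e. In case (i), set $T=0$. We claim that
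$$\rho=\sqrt{ab+\kappa^2}\quad\text{a.e. on }(T,\infty).\tag{2.6}$$

In case (i), $a\ge m\ge b$, so $\rho\ge b>0$. Also $a>b$, because $v_0>0$. Hence $\Delta=0$ a.e., and (2.6) follows.

In case (ii), $\Delta$ is continuous and vanishes on the set $\{a\ne b\}$, which is dense in $(T,\infty)$. Thus $\rho^2=ab+\kappa^2>0$ on $(T,\infty)$, and $\rho$ has a constant sign there. To find the sign, take $t_1>T$ and let $s$ maximize $f$ on $[t_1,t_1+2L]$. One of $[s,s+L]$ and $[s-L,s]$ lies in this interval. On that window $\max(a,b)\ge m$, so $\rho>0$. This proves (2.6).

By (2.6), $(\rho-\kappa)(\rho+\kappa)=ab$, and both factors are positive. Therefore (2.5) is a perfect square:
$$W'=\lambda p^3\Big(\sqrt{a(\rho-\kappa)}-\sqrt{b(\rho+\kappa)}\Big)^2\quad\text{a.e. on }(T,\infty).\tag{2.7}$$
So $W$ is nonnegative and nondecreasing on $(T,\infty)$. By (2.2), it tends to zero as $t\to\infty$. Hence $W=0$ on $(T,\infty)$.

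It follows that $w$ is a.e. constant on each of these windows, and therefore on $(T,\infty)$. The constant is zero, since $\int_t^{t+L}w=p-\lambda\int_t^{t+L}\bar F\to0$. Thus $f=\lambda\bar F$ a.e. on $(T,\infty)$, which settles case (i).

In case (ii), choose the smallest admissible $T$, and suppose that $T>0$. By continuity, $f(T+L)=e^{-\lambda L}f(T)<f(T)$. Then $f(t+L)<f(t)$ in a neighborhood of $T$, contradicting minimality. So $T=0$. ∎

**Corollary 1.** *Let $f$ be real analytic, or continuous and eventually nonincreasing. Then $X$ is exponential if and only if $IV(t,t+L)$ is constant in $t$ for one $L>0$.*

**Proof.** Necessity is Example 2.1. For sufficiency, we check (ii). An analytic density that repeats on an interval is periodic, which is impossible. If $f$ is eventually nonincreasing and $f(t+L)=f(t)$ for some sufficiently large $t$, then $v_0=0$, which is also impossible. ∎

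**Remark 2.** Theorem 1 contains Theorem 3 of Zamini et al. (2024), with continuity in place of differentiability. Indeed, if $IV$ is the same on all intervals, its value is positive, so $f$ is constant on no interval. If $f$ repeats on $I$ at two close lags, their difference is a period of $f$ on $I$. The lags at which $f$ repeats on $I$ therefore cannot accumulate. Taking all $I$ with rational endpoints, we see that (ii) holds for all but countably many $L$.

Example 2.3 shows that continuity cannot be removed from (ii). The next theorem shows that the condition on repetitions cannot be removed either.

**Theorem 2.** *There is $c_*>0$ such that, whenever $0<v_0L^2<c_*$, some positive, locally Lipschitz, non-exponential density satisfies $IV(t,t+L)=v_0$ for all $t>0$.*

**Proof.** By Remark 1, we may take $L=1$, and it suffices to construct an integrable function. Start with $f(x)=1-\theta\cos2\pi x$ on $[0,1]$, and put
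$$\kappa^2=12v(0)=\tfrac32\theta^2-\tfrac34\theta^4.$$
Every small $\kappa>0$ arises in this way, with $0<\theta\le\kappa$. We extend $f$ by switching between the two factors of $(b-a)\Delta=0$.

*The extension.* Write $\mu=mp=Ef(X_{t,t+1})$ and $z=f(t)/\mu(t)=a/m$. One solution of $\Delta=0$ is $b/m=A(z,\kappa/m)$, where
$$A(z,k)=1-\frac z2+\sqrt{k^2+z-\frac{3z^2}4}.$$
We have $\partial_zA(1,0)=-1$ and $1\le A(1,k)\le1+k^2$. Fix $\eta\in(0,1/10]$ such that $-2\le\partial_zA\le0$ for $|z-1|\le\eta$ and $0\le k\le\eta$. For $|z-1|\le\eta$ and $0\le k\le\kappa<\eta$, the function $\Phi=\min(z,A)$ then satisfies
$$\Phi=z\ \text{ if }z\le1,\qquad 1-2(z-1)\le\Phi\le1+\kappa^2\ \text{ if }z\ge1.\tag{2.8}$$

Define
$$f(t+1)=\mu(t)\,\Phi\big(z(t),\kappa/m(t)\big),\qquad t\ge0.\tag{2.9}$$
On each successive unit interval, $f(t)$ is already known. With $M=\int_t^{t+1}f^2$, $\mu=M/p$ and $m=M/p^2$, equation (2.9) turns
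$$p'=f(t+1)-f(t),\qquad M'=f(t+1)^2-f(t)^2$$
into a locally Lipschitz system of ordinary differential equations. Since $z(0)<1$, (2.9) agrees with the initial values $f(1)=f(0)$. So the extension is locally Lipschitz.

Let $[0,T)$ be the maximal interval on which the solution exists with $|z-1|<\eta$ and $m<2$. There $f(t+1)>0$ and $(b-a)\Delta=0$. By (2.4),
$$(12v-\kappa^2)'=-3(b-a)(12v-\kappa^2).$$
Hence $12v=\kappa^2$ on $[0,T)$. It remains to prove that $T=\infty$ and that $f$ is integrable.

*Global existence.* By (2.3), $\mu'=-\mu m(z-\Phi)(z+\Phi-1)$. By (2.8), $0\le z-\Phi\le3(z-1)_+$ and $0<z+\Phi-1\le6/5$. Thus
$$0\le-\mu'\le8(f-\mu)_+.$$
Since $f(X_{t,t+1})$ has variance $p^2\kappa^2/3$ and $p\le\mu$,
$$\int_t^{t+1}(f(x)-\mu(t))_+\,dx\le\frac p\mu\,E\big|f(X_{t,t+1})-\mu\big|\le\kappa\mu(t).$$
For $t\le s\le t+1$ and $s<T$, we get $\mu(t)-\mu(s)\le8\kappa\mu(t)+8\int_t^s(\mu(t)-\mu(x))\,dx$. Gronwall's inequality gives
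$$(1-8e^8\kappa)\mu(t)\le\mu(s)\le\mu(t).\tag{2.10}$$

The initial values and (2.8) show that $f(x)\le(1+\kappa)\mu((x-1)_+)$. By (2.10), for small $\kappa$, it follows that $z\le1+C_1\kappa$ with an absolute constant $C_1\ge1$.

Put $\gamma=1-2C_1\kappa$. The inequality $f(x)\ge\gamma\mu((x-1)_+)$ holds on $[0,1]$. If it holds at $x<T$, then $z(x)\ge\gamma$. So $\Phi\ge\gamma$ by (2.8), and the inequality holds at $x+1$. By induction,
$$f\ge\gamma\mu(t)\ \text{ on }[t,t+1],\qquad 0\le t<T.\tag{2.11}$$
Thus $\gamma\le z\le1+C_1\kappa$ and $1\le m\le1/\gamma$. For small $\kappa$, these bounds lie strictly inside those defining $T$. By (2.10), $p$ and $M$ stay away from $0$ and $\infty$ on bounded intervals. Hence $T=\infty$.

*Integrability.* For $t\ge1$, (2.8) gives $f\le\mu^*:=(1+\kappa^2)\mu(t-1)$ on $[t,t+1]$. A variable with values in $[l,u]$ and mean $\mu$ has variance at most $(u-\mu)(\mu-l)$ (Bhatia and Davis, 2000). Using (2.11) and $p\ge\mu/2$, we obtain
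$$\frac{\kappa^2\mu(t)^2}{12}\le\big(\mu^*-\mu(t)\big)\,2C_1\kappa\mu(t),$$
that is,
$$\mu(t)\le\frac{1+\kappa^2}{1+\kappa/(24C_1)}\,\mu(t-1).$$
For small $\kappa$, the factor is less than one. So $\mu$ and $f$ decay geometrically. Finally, $f$ is not exponential, because it is not monotone on $(0,1)$. ∎

## 3. Some Bounds for the Distance from Exponentiality

In this section, we make Theorem 1(i) quantitative. We first linearize around $Exp(1)$, so we take $\lambda=1$, $\kappa=1/2$ and $q=e^{-L}$. Define
$$U=p^3\Big(4v-\frac1{12}\Big),\qquad \mathcal Kg(t)=\int_0^L\Big(e^{-s}-\frac{1+q}2\Big)e^{-2s}g(t+s)\,ds.$$

**Lemma 2.** *Let $g=r-1$, and suppose that $|g|\le B$ on $[t,t+L]$. Then*
$$U(t)=2\bar F(t)^3\Big[\mathcal Kg(t)+O\Big(\int_t^{t+L}g^2\Big)\Big],$$
*with a constant depending only on $B$ and $L$.*

**Proof.** Put $S(s)=\bar F(t+s)/\bar F(t)$. We have $f=w+\bar F$ and $w=g\bar F$. Expanding the variance of $f(X_{t,t+L})$ gives
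$$U=W+2\bar F(t)^3\int_0^L\Big(S(s)-\frac{1+S(L)}2\Big)S(s)^2g(t+s)\big(1+g(t+s)\big)\,ds.$$
Here $0\le W\le\int_t^{t+L}w^2f\le(1+B)\bar F(t)^3\int_t^{t+L}g^2$. Also $S(s)=e^{-s}+O(\int_t^{t+L}|g|)$. The Cauchy–Schwarz inequality completes the proof. ∎

To invert $\mathcal K$, we use the Paley–Wiener theorem (Gripenberg et al., 1990, Chapter 2, Theorem 4.1). Let $\delta_x$ be the unit mass at $x$. The theorem states that if $k\in L^1(0,\infty)$ and $1+\int_0^\infty e^{-zs}k(s)\,ds\ne0$ for $\operatorname{Re}z\ge0$, then $\delta_0+k$ has a convolution inverse $\delta_0+k_1$ with $k_1\in L^1(0,\infty)$.

**Lemma 3.** *Let $g$ be bounded and measurable on $[T,\infty)$, and let $\|\cdot\|$ be the essential supremum norm there. There is $C=C(L)$ such that*
$$\Big|\int_t^{t+s}g\Big|\le C(1+s)\|\mathcal Kg\|\qquad(t\ge T,\ s\ge0),\tag{3.1}$$
$$\|g\|\le C\big(\|\mathcal Kg\|+\|(\mathcal Kg)'\|\big).\tag{3.2}$$

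**Proof.** The function $Z(t)=\int_0^\infty e^{-2s}g(t+s)\,ds$ is bounded and Lipschitz, and $g=2Z-Z'$ a.e. Integration by parts gives
$$\frac2{1-q}\mathcal Kg(t)=\int Z(t+s)\,\nu(ds),\qquad \nu=\delta_0+q^2\delta_L-\frac{2e^{-3s}}{1-q}1_{[0,L]}(s)\,ds.$$

We show that the Laplace transform $\hat\nu(z)$ has no zero with $\operatorname{Re}z\ge0$. With $\zeta=z+2$,
$$(1-q)(\zeta+1)\hat\nu(z)=\zeta(1-q)(1+q^\zeta)-(1+q)(1-q^\zeta).$$
At a zero, $y(s)=\sinh\zeta s$ therefore satisfies $y(L/2)=\tau y'(L/2)$, where $\tau=\tanh(L/2)$. Multiplying $y''=\zeta^2y$ by $\bar y$ and integrating, we get
$$\zeta^2\int_0^{L/2}|y|^2=\tau|y'(L/2)|^2-\int_0^{L/2}|y'|^2.$$
So $\zeta^2$ is real. Since $\operatorname{Re}\zeta\ge2$, $\zeta$ is real. But then $\tanh(\zeta L/2)=\zeta\tanh(L/2)$ contradicts the strict concavity of $\tanh$ on $[0,\infty)$.

The measure $\nu_0=\delta_0+q^2\delta_L$ is invertible by a geometric series, and $\nu*\nu_0^{-1}-\delta_0\in L^1(0,\infty)$. By the Paley–Wiener theorem, $\nu$ has an inverse $\nu^{-1}$ among the finite signed measures on $[0,\infty)$. Fubini's theorem gives
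$$Z(t)=\frac2{1-q}\int\mathcal Kg(t+s)\,\nu^{-1}(ds).$$
Hence $\|Z\|\le C\|\mathcal Kg\|$ and $\|Z'\|\le C\|(\mathcal Kg)'\|$. Both claims follow from $g=2Z-Z'$. ∎

The next theorem assumes no smoothness of $f$ and no bound on the derivative of $IV$.

**Theorem 3.** *Let $\lambda,L>0$. There are $\varepsilon_0,C>0$, depending only on $\lambda L$, with the following property. Suppose that $f$ is nonincreasing on $(t_0,\infty)$, that $0<\varepsilon\le\varepsilon_0$, and that*
$$\Big|\frac{48}{\lambda^2}IV(t,t+L)-1\Big|\le\varepsilon\quad\text{for all }t>t_0.$$
*Then, for all $t\ge t_0+2L$,*
$$\sup_{s\ge0}\Big|\frac{\bar F(t+s)}{\bar F(t)}-e^{-\lambda s}\Big|\le C\varepsilon,\qquad\Big|\frac{r(t)}\lambda-1\Big|\le C\sqrt\varepsilon.\tag{3.3}$$

**Proof.** By passing to the residual lifetime at $t_0$ and rescaling, we may take $t_0=0$ and $\lambda=1$. Let $\varepsilon\le1/2$, so that $1/8\le12v\le3/8$. Positive constants $c,C$ depend only on $L$. Monotonicity gives $b\le1/L\le m\le a$.

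*Step 1: preliminary bounds.* Put $\alpha=a-m$, $\beta=m-b$ and $G=m^2/2-4v$. By (2.3) and (2.4),
$$G'=(a-b)(\alpha^2-\alpha\beta+\beta^2-12v)\ge(a-b)\Big(\frac{(a-b)^2}4-1\Big).$$
When $G\ge0$, we have $a-b\ge m-1/L\ge\sqrt{2G}-1/L$. So $G'\ge cG^{3/2}$ whenever $G$ exceeds a threshold depending only on $L$. If $G$ ever exceeded that threshold, it would become infinite in finite time. But $G$ is locally Lipschitz on $(0,\infty)$. Therefore $m\le m_0$ for a constant $m_0=m_0(L)$.

Let $\ell=1/(4m_0)\le L/4$. The Cauchy–Schwarz inequality gives $\int_t^{t+\ell}f\le p\sqrt{\ell m}\le p/2$. Hence
$$Lf(t+\ell)\ge\frac p2\ge\frac\ell2f(t+\ell/2).$$
Iterating, we get $f(t+L)\ge cf(t)$ for $t\ge L$. The variance bound used in Theorem 2 gives $4v\le(a-b)^2/4$. Thus
$$c\le b\le a\le C,\qquad a-b\ge c\qquad(t\ge L).\tag{3.4}$$

From now on, let $t\ge L$. By (2.3) and (3.4),
$$e^{-Cs}p(t)\le p(t+s)\le e^{-cs}p(t)\qquad(s\ge0).\tag{3.5}$$
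Since $\bar F(t)=\sum_{n\ge0}p(t+nL)$, each of $f$, $\bar F$ and $p$ lies between $cp(t)$ and $Cp(t)$ on $[t,t+L]$. In particular, $g=r-1$ satisfies $|g|\le C$ on $[L,\infty)$.

*Step 2: a bound for $W$.* Put
$$\rho_0=\sqrt{ab+\kappa^2},\qquad R=\sqrt{a(\rho_0-\kappa)}-\sqrt{b(\rho_0+\kappa)}.$$
We have $\rho\ge b>0$ and $\rho-\rho_0=\Delta/(\rho+\rho_0)$. So (2.5) can be written as
$$\frac{W'}{p^3}=R^2+\Delta\Big(b-a+\frac{2\kappa(a+b)}{\rho+\rho_0}\Big).$$
Replacing $\rho$ by $\rho_0$ changes the last bracket by $O(|\Delta|)$, and turns it into
$$\frac{b(\rho_0+\kappa)-a(\rho_0-\kappa)}{\rho_0}=O(|R|).$$
Consequently,
$$W'/p^3\ge R^2-C|R||\Delta|-C\Delta^2\ge-C'\Delta^2.\tag{3.6}$$

By (2.3) and (2.4), $U'=p^3(b-a)\Delta$. By hypothesis, $|U|\le\varepsilon p^3/12$. On $[t,t+L]$, the functions $f$ and $p$ are monotone, and $|m'|\le C$. Step 1 therefore shows that the supremum of $|\Delta|$ and the total variation of $\Delta$ on this interval are at most $C$. Using (3.4) and integrating by parts, we obtain
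$$c\int_t^{t+L}p^3\Delta^2\le-\int_t^{t+L}U'\Delta\le C\varepsilon p(t)^3.$$
Sum this over consecutive windows, using (3.5). Since $W\to0$ by (2.2), inequality (3.6) gives
$$W(t)=-\int_t^\infty W'\le C\varepsilon p(t)^3.\tag{3.7}$$

*Step 3: a mean square bound for $g$.* The windows starting at $t$ and $t+L/2$ overlap in a set of probability at least $cp(t)$. Thus
$$cp(t)\,|\bar w(t)-\bar w(t+L/2)|^2\le2W(t)+2W(t+L/2)\le C\varepsilon p(t)^3.$$
Since $\bar w=O(p)\to0$, telescoping and (3.5) give $|\bar w(t)|\le C\sqrt\varepsilon\,p(t)$. Hence $\int_t^{t+L}w^2f=W+p\bar w^2\le C\varepsilon p^3$. As $w=g\bar F$, it follows that
$$\int_t^{t+L}g^2\le C\varepsilon.\tag{3.8}$$

*Step 4: conclusion.* Lemma 2, (3.8) and the bound on $U$ give $|\mathcal Kg|\le C\varepsilon$ on $[L,\infty)$. By (3.1),
$$\frac{\bar F(t+s)}{\bar F(t)}=\exp\big(-s+O(\varepsilon(1+s))\big)\qquad(t\ge L,\ s\ge0).\tag{3.9}$$
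For small $\varepsilon_0$, this implies the first bound in (3.3).

For $t\ge2L$ and $s=\sqrt\varepsilon\le L$, monotonicity gives
$$\frac{\bar F(t)-\bar F(t+s)}{s\bar F(t)}\le r(t)\le\frac{\bar F(t-s)-\bar F(t)}{s\bar F(t)}.$$
By (3.9), both sides equal $1+O(s+\varepsilon/s)=1+O(\sqrt\varepsilon)$. ∎

**Example 3.1.** Both exponents in (3.3) are optimal. For small $\theta>0$, consider the step density
$$f(x)\propto e^{-\theta\lfloor x/\theta\rfloor}\propto e^{-x}e^{\theta\psi(x/\theta)},\qquad\psi(y)=y-\lfloor y\rfloor-\tfrac12.$$
Since $\psi$ has a bounded primitive, integration by parts gives, uniformly in $t$,
$$\int_t^{t+L}e^{-kx}e^{k\theta\psi(x/\theta)}\,dx=(1+O(\theta^2))\int_t^{t+L}e^{-kx}\,dx,\qquad k=1,2,3.$$
So the hypothesis holds with $\lambda=1$ and $\varepsilon=O(\theta^2)$. The hazard rate jumps by the factor $e^{-\theta}$ at every step, so $|r-1|\ge c\theta$ at arbitrarily large ages. Every residual survival function is linear on a subinterval of $[0,2\theta]$ of length $\theta$, so its uniform distance from $e^{-s}$ is at least $c\theta^2$.

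## 4. Some Applications to Tail Behavior

Our first application is an asymptotic version of Theorem 1.

**Theorem 4.** *Let $f$ be eventually nonincreasing, and let $0<\lambda<\infty$. As $t\to\infty$, the following are equivalent:*

*(a) $IV(t,t+L)\to\lambda^2/48$ for one $L>0$;*

*(b) $IV(t,t+L)\to\lambda^2/48$ for every $L>0$;*

*(c) $r(t)\to\lambda$.*

**Proof.** Under (a), Theorem 3 applies for every small $\varepsilon$ with a suitable $t_0$. This gives (c). Under (c), $f(t+s)/\bar F(t)\to\lambda e^{-\lambda s}$ uniformly for bounded $s$, so (b) follows from Example 2.1. Finally, (b) implies (a). ∎

**Example 4.1.** In contrast with Corollary 1, analyticity cannot replace monotonicity here. Let $f(x)\propto e^{-x}(1+\frac12\sin x^2)$. Over a period, the first three powers of $1+\frac12\sin$ have means $1$, $9/8$ and $11/8$. Since $11/8>(9/8)^2$, the Riemann–Lebesgue lemma shows that $IV(t,t+L)$ has a positive finite limit. However, $r(t)=1+\frac12\sin t^2+o(1)$ does not converge.

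Our second application shows that one window length also identifies non-exponential tails.

**Theorem 5.** *Let $f_1$ and $f_2$ be eventually nonincreasing densities, and let the hazard rate of $f_1$ have a positive finite limit. Suppose that, for one $L>0$, their interval varextropies agree on $(t,t+L)$ for all large $t$. Then $f_2/f_1$ is a.e. constant on some half-line. If both densities are real analytic, then $f_1=f_2$.*

**Proof.** Rescale so that the limit is $1$, and take versions of the densities that are right-continuous for large $t$. By Theorem 4, both $g_i=r_i-1$ tend to zero. Given a small $\eta>0$, choose $T$ so that all the hypotheses hold on $[T,\infty)$ and $|g_i|\le\eta$ there. Put $d=g_1-g_2$. By right-continuity, the supremum of $|d|$ on $[T,\infty)$ equals its essential supremum $\|d\|$.

Let $\mathcal B$ be the space of bounded Borel functions on $[0,L]$, with the supremum norm. For small $\phi\in\mathcal B$, compute the quantities (2.1) from the function
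$$s\mapsto(1+\phi(s))\exp\Big(-s-\int_0^s\phi\Big),\qquad0\le s\le L,$$
and set
$$N_0(\phi)=4v,\qquad N_1(\phi)=(b-a)(\rho^2-ab-12v).$$
These maps are smooth near $0$. Indeed, they are built from bounded linear maps, products, exponentials and division by a positive integral.

For any uniformly small Borel function $g$ on $[T,\infty)$, (2.4) gives
$$N_0(g(t'+\cdot))-N_0(g(t+\cdot))=\int_t^{t'}N_1(g(u+\cdot))\,du.\tag{4.1}$$
Put $c_0=2/(1-q)^3$. Lemma 2 identifies the derivative of $N_0$ at $0$:
$$DN_0(0)\,d(t+\cdot)=c_0\mathcal Kd(t).$$
Taking $g=\theta d$ in (4.1) and differentiating at $\theta=0$, we also get
$$DN_1(0)\,d(t+\cdot)=c_0(\mathcal Kd)'(t)\quad\text{a.e.}$$

By hypothesis and (4.1), $N_j(g_1(t+\cdot))=N_j(g_2(t+\cdot))$ for $j=0,1$ and a.e. $t\ge T$. The mean value inequality then gives
$$|DN_j(0)\,d(t+\cdot)|\le C\eta\|d\|,$$
where $C$ depends only on $L$. By (3.2), $\|d\|\le C'\eta\|d\|$, and so $d=0$ if $\eta$ is small enough.

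The hazard rates thus agree on $[T,\infty)$, and the densities are proportional there. Analytic densities are then proportional on $(0,\infty)$, and hence equal. ∎

For example, every gamma density, inverse Gaussian density and finite mixture of exponential densities is determined, among analytic and eventually nonincreasing densities, by the single function $t\mapsto IV(t,t+L)$.

## 5. Concluding Remarks

A positive continuous density is exponential if and only if its interval varextropy is constant on the windows of one length $L$ and it does not repeat at lag $L$ on arbitrarily distant intervals. The reason is identity (2.7), which shows that the departure $W$ from exponentiality cannot decrease with age, although it must vanish at infinity. For nonincreasing densities, the same functional leads to optimal stability exponents, a criterion for convergence of the hazard rate, and identification of the tail.

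Two points are not settled here. The counterexample in Theorem 2 is only shown to be locally Lipschitz, and we do not know whether a continuously differentiable one exists. We also do not know whether continuous counterexamples exist for large $v_0L^2$.
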